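# Sharp Error Analysis of the Petrov–Galerkin Crank–Nicolson Scheme on Dynamic Meshes for Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained optimal control problem for the heat equation is discretized by the Petrov–Galerkin Crank–Nicolson scheme on spatial meshes that may change arbitrarily in every time step. The time grid is quasi-uniform, its steps are bounded below by a suitable multiple of $h^2$, and the data are sufficiently regular. If the control operator maps into the domain of $(-\Delta)^{s/2}$, $0\le s\le2$, the postprocessed control has error $\mathcal O(k^2+h^2+(h\sqrt k)^{1+s/2})$. One-dimensional examples show that the last term is sharp. For $k\sim h$, second order is therefore guaranteed exactly when $s\ge2/3$, and the worst-case order for distributed controls is $3/2$. Holding the control constant over pairs of time steps restores $\mathcal O(k^2+h^2)$ for every bounded control operator. Without the lower bound on the time steps, the scheme can be exponentially unstable.

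**Key words.** optimal control, heat equation, control constraints, dynamic meshes, Crank–Nicolson scheme, order reduction, error estimates

**AMS subject classifications.** 49M25, 65M12, 65M15, 65M50, 65M60

## 1. Introduction.

In this paper, we determine how accurately the Petrov–Galerkin Crank–Nicolson scheme, or cG(1) method, approximates a parabolic optimal control when each time step has its own spatial mesh. The meshes need not be nested or close to one another, and the number of mesh changes is not restricted.

The model problem reads

$$\text{Minimize } J(q,u)=\frac12\int_0^T\|u-\hat u\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T\|q\|_{L^2(\omega)}^2\,dt \tag{1.1a}$$

subject to

$$\partial_tu-\Delta u=f+Gq\ \text{ in }(0,T)\times\Omega,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=u_0, \tag{1.1b}$$

and

$$q^a\le q\le q^b\quad\text{a.e. in }(0,T)\times\omega. \tag{1.1c}$$

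The choice $\omega=\{1,\dots,D\}$, $Gq=\sum_iq_ig_i$ gives finitely many time-dependent controls. The choice $\omega\subset\Omega$ gives a distributed control.

For finitely many controls with $g_i\in H^1_0(\Omega)$, Meidner and Vexler [14] proved the order $\mathcal O(k^2+h^2)$, where $k$ is the time step and $h$ the mesh size. They use a postprocessing step in the spirit of [15] and a hypothesis on the active sets. Other second order schemes are analyzed in [1, 6], and a third order scheme in [18]. None of these results allows the mesh to change in time. Adaptive algorithms [13, 17], however, call for such changes, and the continuous Galerkin method on dynamic meshes was formulated for this purpose in [4, 17].

Mesh changes are delicate even without a control. Dupont [7] proved estimates in energy norms and showed that frequent changes can destroy convergence when the time steps are very small. For discontinuous Galerkin methods, which damp high frequencies, Eriksson and Johnson [8] obtained almost optimal $L^2$ estimates under a condition of the form $k\gtrsim h^2$; see also [5]. Continuous Galerkin methods lack this damping. The a priori bounds of [10], for the Schrödinger equation, contain a term that accumulates over the mesh changes. Bänsch, Karakatsani, and Makridakis [2, 3] showed that mesh changes can excite oscillations in the Crank–Nicolson scheme, and they derived a posteriori estimates for a modified scheme. We know of no earlier optimal order a priori $L^2$ estimate for the method of [4, 17] under unrestricted mesh changes.

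Our results hold on quasi-uniform time grids, for regular data (Assumption 1), and under a condition $k_m\gtrsim h_m^2$ (Assumption 2) that is harmless for the natural choice $k\sim h$. Let $G$ map into the domain of $(-\Delta)^{s/2}$, $0\le s\le 2$. For the discretization and postprocessing of [14], we prove

$$\|\bar q-\tilde q_{kh}\|_{L^2((0,T)\times\omega)}\le C\big\{k^2+h^2+(h\sqrt k)^{1+s/2}\big\}. \tag{1.2}$$

No hypothesis on the active sets is needed. In particular, the estimate of [14], where $s=1$, survives arbitrary mesh changes.

The last term in (1.2) is attained on two alternating, nonnested, quasi-uniform meshes of an interval. For $k=h$ and a distributed control, the order drops to $3/2$, even with polynomial data and no constraints. The loss has a simple remedy: *if the control is held constant over pairs of time steps, the last term in (1.2) disappears for every $s\ge0$.*

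The analysis also gives a result for the heat equation itself. For smooth solutions, the cG($r$) method with elements of degree $p$ on dynamic meshes approximates the local temporal moments up to degree $r-1$ with the optimal order $\mathcal O(k^{r+1}+h^{p+1})$. The full $L^2$ error bound contains an additional term $\sqrt k\,h^p$, which is sharp for $r=p=1$. Finally, Assumption 2 cannot be omitted: without it, the scheme can blow up exponentially on quasi-uniform grids.

Section 2 describes the continuous problem and section 3 its discretization. Section 4 contains the stability estimates, and section 5 the error estimates for the heat equation. The main result is proved in section 6. Section 7 gives the examples of order reduction and instability.

## 2. Continuous problem.

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded convex polytope, and set $I=(0,T)$, $H=L^2(\Omega)$, and $V=H_0^1(\Omega)$. Let $A=-\Delta$ with domain $H^2(\Omega)\cap V$. We write $\dot H^s$ for the associated scale of spaces with norms $\|v\|_s=\|A^{s/2}v\|$. The inner product and norm of $H$ carry no index. Those of $L^2(I,H)$ carry the index $I$, and likewise on subintervals.

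Let $\omega$ be a finite measure space and $Q=L^2(I,L^2(\omega))$, with norm $|\cdot|_I$. The bounds $q^a\le q^b$ are measurable functions on $\omega$, and $q^a=-\infty$ or $q^b=\infty$ is allowed. We denote by $P_{\rm ad}$ the pointwise projection onto $[q^a,q^b]$ and by $Q_{\rm ad}\subset Q$ the set defined by (1.1c).

**Assumption 1.** *We have $\alpha>0$, $f,\hat u\in H^1(I,H)$, $\hat u(T)\in V$, $u_0\in\dot H^2$, and $P_{\rm ad}(0)\in L^2(\omega)$. The linear operator $G\colon L^2(\omega)\to\dot H^s$ is bounded for some $s\in[0,2]$.*

Problem (1.1) has a unique solution $(\bar q,\bar u)$. With the adjoint $G^*\colon H\to L^2(\omega)$, it is characterized by (1.1b) and

$$-\partial_t\bar z+A\bar z=\bar u-\hat u,\quad \bar z(T)=0,\qquad \bar q=P_{\rm ad}(\bar w),\quad \bar w:=-\alpha^{-1}G^*\bar z. \tag{2.1}$$

**Proposition 2.1.** *Under Assumption 1,*

$$\bar u\in H^1(I,H)\cap H^2(I,\dot H^{-1}),\qquad \bar z\in H^2(I,H)\cap H^1(I,\dot H^2),\qquad \bar w\in H^2(I,L^2(\omega)),$$

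*with norms bounded in terms of the data.*

*Proof.* Comparison with the control $P_{\rm ad}(0)$ bounds $|\bar q|_I$. Standard parabolic regularity gives $\bar u\in H^1(I,H)\cap C(\bar I,V)$. Hence $\partial_t\bar z$ solves a backward heat equation with right-hand side in $L^2(I,H)$ and terminal value $\hat u(T)-\bar u(T)\in V$. This proves the assertions on $\bar z$ and $\bar w$, and it gives $\bar q\in H^1(I,L^2(\omega))$. Consequently, $\partial_t\bar u$ solves a heat equation with right-hand side in $L^2(I,H)$ and initial value $f(0)+G\bar q(0)-Au_0\in H$. Thus $\partial_t^2\bar u\in L^2(I,\dot H^{-1})$. ∎

## 3. Discretization.

We first discretize the equation

$$\partial_tu+Au=F,\qquad u(0)=u_0, \tag{3.1}$$

with $F\in L^2(I,H)$ and $u_0\in V$, and then the control.

### 3.1. Semidiscretization in time.

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max_mk_m$. As in [14], we assume throughout that

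$$k\le\gamma\min_mk_m. \tag{3.2}$$

For $r\ge1$, let $X_k^r$ be the space of continuous, $V$-valued piecewise polynomials of degree $r$. Let $\tilde X_k^{r-1}$ be the space of possibly discontinuous ones of degree $r-1$. For continuous $v$ we write $v_m=v(t_m)$.

The $L^2$ projection in time onto piecewise polynomials of degree $r-1$ is denoted by $P_k$. For $v,w\in H^1(I,H)$,

$$\|v-P_kv\|_I\le k\|\partial_tv\|_I,\qquad |(v-P_kv,w)_I|\le k^2\|\partial_tv\|_I\|\partial_tw\|_I. \tag{3.3}$$

The cG($r$) approximation $u_k\in X_k^r$ of (3.1) solves

$$\partial_tu_k+AP_ku_k=P_kF,\qquad u_k(0)=u_0. \tag{3.4}$$

For $u_0=0$ we write $u_k=S_kF$.

We also use the interpolant $i_kv(t)=v(0)+\int_0^tP_k\partial_tv$. It matches the nodal values of $v$ and its moments up to degree $r-2$ on each $I_m$. For functions with values in any Hilbert space, it is therefore stable in the maximum norm on $\bar I_m$, and

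$$\|v-i_kv\|_{L^2(I)}\le Ck^l\|\partial_t^lv\|_{L^2(I)},\qquad 1\le l\le r+1. \tag{3.5}$$

### 3.2. Discretization in space.

Let $V_0,\dots,V_M\subset V$ be conforming finite element spaces of degree $p\ge1$ on uniformly shape-regular meshes with maximal cell sizes $h_m\le h$. No relation between these meshes is assumed.

Let $R_m$ be the Ritz projection onto $V_m$ and $R_m^\perp=\mathrm{id}-R_m$. Let $\sigma_m$ be the smallest constant for which the first inequality in

$$\|R_m^\perp v\|\le\sigma_m\|\nabla R_m^\perp v\|\quad(v\in V),\qquad \|\nabla R_m^\perp v\|\le\sigma_m\|Av\|\quad(v\in\dot H^2) \tag{3.6}$$

holds. The second follows from $\|\nabla R_m^\perp v\|^2=(Av,R_m^\perp v)$. The Aubin–Nitsche argument gives $\sigma_m\le Ch_m$. For linear elements on an interval, $\sigma_m=h_m/\pi$.

Following [4, 17], fix a polynomial $\tau$ of degree at most $r$ with $\tau(0)=1$ and $\tau(1)=0$, and put $\tau_m(t)=\tau((t-t_{m-1})/k_m)$. The trial and test spaces are

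$$X_{kh}^r=\{v\in X_k^r \mid v_0\in V_0,\ (v-\tau_mv_{m-1})|_{I_m}\in\mathcal P_r(I_m,V_m)\ \text{for all }m\},$$

$$\tilde X_{kh}^{r-1}=\{\varphi\in\tilde X_k^{r-1}\mid \varphi|_{I_m}\in\mathcal P_{r-1}(I_m,V_m)\ \text{for all }m\}.$$

With $B(v,\varphi)=(\partial_tv,\varphi)_I+(\nabla v,\nabla\varphi)_I$, the discrete solution $u_{kh}\in X_{kh}^r$ is defined by

$$B(u_{kh},\varphi)=(F,\varphi)_I\quad\forall\varphi\in\tilde X_{kh}^{r-1},\qquad u_{kh}(0)=R_0u_0. \tag{3.7}$$

Each step has the matrix of a cG($r$) step on the fixed space $V_m$, so (3.7) is uniquely solvable. For $u_0=0$ we write $u_{kh}=S_{kh}F$. For $r=1$, the nodal values $u_m\in V_m$ satisfy

$$(u_m-u_{m-1},\varphi)+\frac{k_m}2(\nabla(u_m+u_{m-1}),\nabla\varphi)=\int_{I_m}(F,\varphi)\,dt\quad\forall\varphi\in V_m. \tag{3.8}$$

**Assumption 2.** *With $c_\tau=\|\tau'\|_{L^2(0,1)}\ge1$, we have $k_m\ge c_\tau^2\sigma_m^2$ for $m=1,\dots,M$.*

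For $r=1$ this reads $k_m\ge\sigma_m^2$. We put $\sigma=\max_{m\ge1}\sigma_m$, so that $\sigma\le Ch$ and, under Assumption 2, $\sigma\le\sqrt k$.

Constants $C$ may depend on $\Omega,T,\gamma,r,\tau,p$, and the shape regularity. In section 6 they may also depend on $\alpha$ and on bounds for the norms in Assumption 1.

### 3.3. Discretization of the controls.

For the control problem we take $r=1$. Let $\nu\in\{1,2\}$, let $M\ge2\nu$ be a multiple of $\nu$, and put $J_i=(t_{\nu(i-1)},t_{\nu i}]$. Let $Q^\nu\subset Q$ consist of the controls that are constant in time on each $J_i$, and let $P^\nu$ denote averaging over these intervals. The dependence on $\omega$ is not discretized, as in [9].

The discrete problem is

$$\text{Minimize } J(q,u_{kh}(q))\ \text{ subject to } q\in Q_{\rm ad}\cap Q^\nu, \tag{3.9}$$

where $u_{kh}(q)$ solves (3.7) with $F=f+Gq$. The semidiscrete state $u_k(q)$ is defined in the same way from (3.4).

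The discrete adjoint state is $z_{kh}(q)=S_{kh}^*(u_{kh}(q)-\hat u)$. Here $y=S_{kh}^*g\in\tilde X_{kh}^0$ solves $B(\varphi,y)=(\varphi,g)_I$ for all $\varphi\in X^1_{kh}$ with $\varphi(0)=0$. The unique solution $\bar q_{kh}$ of (3.9) satisfies

$$\bar q_{kh}=P_{\rm ad}(w_{kh}),\qquad w_{kh}:=-\alpha^{-1}P^\nu G^*z_{kh}(\bar q_{kh}).$$

For $w\in Q^\nu$, let $\pi^\nu w$ be the piecewise linear interpolant of $w$ at the midpoints of the $J_i$, extended linearly to the two outer half intervals. The postprocessed control is

$$\tilde q_{kh}=P_{\rm ad}(\pi^\nu w_{kh}). \tag{3.10}$$

For $\nu=1$ and a fixed mesh, this is the method of [14], except that we approximate $u_0$ by its Ritz projection.

The operator $\pi^\nu P^\nu$ is local and reproduces affine functions of time. By (3.2), scaling, and the Bramble–Hilbert lemma (cf. [14, Lemma 5.6]),

$$c|w|_I\le|\pi^\nu w|_I\le C|w|_I\quad(w\in Q^\nu),\qquad |\bar w-\pi^\nu P^\nu\bar w|_I\le Ck^2|\partial_t^2\bar w|_I. \tag{3.11}$$

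## 4. Stability estimates.

We begin with the semidiscrete equation.

**Lemma 4.1.** *If $v\in X_k^r$ satisfies $\partial_tv+AP_kv=P_kF$, then*

$$\|P_kv\|_I\le\|v_0\|_{-1}+\|A^{-1}F\|_I, \tag{4.1}$$

$$\max_m\|v_m\|\le\|v_0\|+\|A^{-1/2}F\|_I, \tag{4.2}$$

$$\|\partial_tv\|_I^2+\|AP_kv\|_I^2\le\|\nabla v_0\|^2+\|F\|_I^2, \tag{4.3}$$

*whenever the right-hand sides are finite.*

*Proof.* By spectral truncation we may work in a span of finitely many eigenfunctions of $A$. Since $P_k\partial_tv=\partial_tv$,

$$2(\partial_tv,A^\beta P_kv)_{I_m}=\|v_m\|_\beta^2-\|v_{m-1}\|_\beta^2.$$

Testing with $A^\beta P_kv$ for $\beta=-1,0$ and using Young's inequality gives (4.1) and (4.2). Taking the squared norm of the equation and using the identity with $\beta=1$ gives (4.3). ∎

Estimate (4.3) controls only the averages of $Au_k$. On dynamic meshes we also need its nodal values, which we measure by

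$$\mathcal N(u_k)^2:=k\sum_{m=0}^M\|Au_k(t_m)\|^2.$$

**Lemma 4.2.** *Let $r=1$, let $u_k$ solve (3.4), and let $F_m$ be the mean of $F$ on $I_m$.*

(i) *If $u_0\in\dot H^2$, then $\mathcal N(u_k)\le C\{\|Au_0\|+\|F_1\|+\sum_{m=2}^M\|F_m-F_{m-1}\|\}$.*

(ii) *If $u_0=0$ and $F\in L^2(I,\dot H^2)$, then $\mathcal N(u_k)\le C\{\|F\|_I+k\|AF\|_I\}$.*

(iii) *If $u_0=0$, $M$ is even, and $F_{2i-1}=F_{2i}$ for all $i$, then $\mathcal N(u_k)\le C\|F\|_I$.*

*Proof.* We again truncate the spectrum, and we put $y_m=Au_k(t_m)$.

(i) The scheme gives

$$y_m-F_m=(1+\tfrac{k_m}2A)^{-1}(1-\tfrac{k_m}2A)(y_{m-1}-F_m).$$

The operator on the right is a contraction. Induction bounds $\max_m\|y_m\|$ by a multiple of the expression in braces, and $kM\le\gamma T$.

(ii) Write $y_m=\frac12(y_m+y_{m-1})+\frac12(y_m-y_{m-1})$. By (4.3) and (3.2),

$$\mathcal N(u_k)^2\le C\|F\|_I^2+Ck\sum_m\|y_m-y_{m-1}\|^2. \tag{4.4}$$

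The last term is at most $Ck^2\|A\partial_tu_k\|_I^2$. By (4.3), applied to $Au_k$, this is at most $Ck^2\|AF\|_I^2$.

(iii) Put $\phi_m=2F_m$ for odd $m$ and $\phi_m=0$ for even $m$. Then $F_m=\frac12(\phi_m+\phi_{m-1})$. The differences $d_m=y_m-\phi_m$ satisfy $d_0=0$ and

$$k_m^{-1}(y_m-y_{m-1})+\tfrac12A(d_m+d_{m-1})=0.$$

Testing with $d_m-d_{m-1}$ and summing gives

$$\sum_mk_m^{-1}(y_m-y_{m-1},d_m-d_{m-1})=-\tfrac12\|\nabla d_M\|^2\le0.$$

By the Cauchy–Schwarz inequality,

$$\sum_mk_m^{-1}\|y_m-y_{m-1}\|^2\le\sum_mk_m^{-1}\|\phi_m-\phi_{m-1}\|^2=4\sum_mk_m^{-1}\|F_m\|^2.$$

The assertion follows from (3.2) and (4.4). ∎

For constant steps, (iii) is a case of the known maximal regularity of the trapezoidal rule; see [11, Theorem 3.2].

The next lemma is the basis of the analysis. It shows that a solution on dynamic meshes solves the semidiscrete equation up to a controlled defect. The definition of this defect is related to the elliptic reconstruction of [12].

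**Lemma 4.3.** *Let Assumption 2 hold. Let $U\in X_k^r$ and $W\in X_{kh}^r$, and suppose that $e=U-W$ satisfies $B(e,\varphi)=(F,\varphi)_I$ for all $\varphi\in\tilde X_{kh}^{r-1}$. Put*

$$\rho_m=\max_{t\in\bar I_m}\|\nabla R_m^\perp U(t)\|,\qquad \mathcal E^2=\|F\|_I^2+\|\nabla e_0\|^2+\sum_{m=1}^M\rho_m^2.$$

*Then $\|\partial_te\|_I+\max_m\|\nabla e_m\|\le C\mathcal E$, and there is $\varepsilon\in\tilde X_k^{r-1}$ with*

$$\partial_te+AP_ke=P_kF+A\varepsilon,\qquad \|\varepsilon\|_I\le C\sigma\sqrt k\,\mathcal E. \tag{4.5}$$

*Proof.* Put $x_m=\|\partial_te\|_{I_m}$ and $j_m=\|\nabla R_m^\perp e_{m-1}\|$.

(i) On $I_m$ we have $R_m^\perp W=\tau_mR_m^\perp W_{m-1}$, and hence

$$R_m^\perp e=\tau_mR_m^\perp e_{m-1}+R_m^\perp(U-\tau_mU_{m-1}). \tag{4.6}$$

By (3.6), an inverse estimate in time, and Assumption 2,

$$\|R_m^\perp\partial_te\|_{I_m}\le\sigma_mk_m^{-1/2}(c_\tau j_m+C\rho_m)\le j_m+C\rho_m.$$

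We test with $\varphi=2R_m\partial_te$ on $I_m$ and $\varphi=0$ elsewhere. By orthogonality and $R_m^\perp e_m=R_m^\perp U_m$,

$$(\nabla e,\nabla\varphi)_{I_m}=\|\nabla R_me_m\|^2-\|\nabla R_me_{m-1}\|^2\ge\|\nabla e_m\|^2-\|\nabla e_{m-1}\|^2+j_m^2-\rho_m^2.$$

Therefore

$$2x_m^2+j_m^2+\|\nabla e_m\|^2-\|\nabla e_{m-1}\|^2\le\rho_m^2+2x_m(j_m+C\rho_m)+2\|F\|_{I_m}(x_m+j_m+C\rho_m).$$

Since $2x^2+j^2-2xj\ge\frac13(x^2+j^2)$, Young's inequality and summation yield

$$\sum_m(x_m^2+j_m^2)+\max_m\|\nabla e_m\|^2\le C\mathcal E^2. \tag{4.7}$$

(ii) Define $\varepsilon=A^{-1}(\partial_te-P_kF)+P_ke\in\tilde X_k^{r-1}$. The equation for $e$ says that $R_m\varepsilon=0$ on $I_m$. Thus

$$\varepsilon=R_m^\perp A^{-1}(\partial_te-P_kF)+P_kR_m^\perp e\quad\text{on }I_m.$$

By (3.6) and (4.6),

$$\|\varepsilon\|_{I_m}\le\sigma_m\|\nabla\varepsilon\|_{I_m}\le\sigma_m\big\{\sigma_m(x_m+\|F\|_{I_m})+C\sqrt{k_m}(j_m+\rho_m)\big\}.$$

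Now use $\sigma_m\le\sqrt k$ and (4.7). ∎

**Corollary 4.4.** *Under Assumption 2, the solution of (3.7) satisfies*

$$\|\partial_tu_{kh}\|_I\le C\{\|F\|_I+\|\nabla u_0\|\}.$$

*In particular, $S_{kh}$ is uniformly bounded on $L^2(I,H)$. Moreover,*

$$\|P_k(S_k-S_{kh})F\|_I\le Ch\sqrt k\,\|F\|_I. \tag{4.8}$$

*Proof.* Apply Lemma 4.3 with $U=0$ and $W=-u_{kh}$. For (4.8), subtract (3.4) from (4.5) and use (4.1). ∎

## 5. Analysis of the discretization error for the heat equation.

### 5.1. Smooth solutions.

**Theorem 5.1.** *Let $r,p\ge1$, and let (3.2) and Assumption 2 hold. Suppose that the solution $u$ of (3.1) has norm at most $K$ in $H^{r+1}(I,H)\cap H^r(I,\dot H^2)\cap C(\bar I,H^{p+1}(\Omega))$. Then, for every sequence of meshes as in section 3.2,*

$$\|P_k(u-u_{kh})\|_I\le CK\{k^{r+1}+h^{p+1}\},$$

$$\|u-u_{kh}\|_I\le CK\{k^{r+1}+h^{p+1}+\sqrt k\,h^p\}.$$

*Proof.* The function $e=i_ku-u_{kh}$ satisfies the hypothesis of Lemma 4.3 with $U=i_ku$ and right-hand side $A(i_ku-u)$. The operator $i_k$ is stable in the maximum norm and commutes with $R_m^\perp$ on $I_m$. Hence $\rho_m\le CKh^p$. Also, $\|e_0\|+h\|\nabla e_0\|\le CKh^{p+1}$. By (3.5) and $M\le\gamma T/k$,

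$$\mathcal E\le CK\{k^r+k^{-1/2}h^p\}.$$

From (4.5), (4.1), and $\sigma\le\min(Ch,\sqrt k)$ we obtain

$$\|P_ke\|_I\le C\|e_0\|+\|i_ku-u\|_I+C\sigma\sqrt k\,\mathcal E\le CK\{k^{r+1}+h^{p+1}\}.$$

Furthermore, $\|e-P_ke\|_I\le k\|\partial_te\|_I\le Ck\mathcal E$. Adding the interpolation error (3.5) proves both estimates. ∎

For $r=p=1$, it follows as in (3.11) that the postprocessed state $\pi^1P_ku_{kh}$ has error $\mathcal O(k^2+h^2)$. Theorem 7.1 shows that this is false for $u_{kh}$ itself.

### 5.2. Right-hand sides of low regularity in time.

Variations of the control are only square integrable in time. The following estimates account for this.

**Lemma 5.2.** *Let $r=1$ and let Assumption 2 hold.*

(i) *For $u_0\in\dot H^2$, we have $\|P_k(u_k-u_{kh})\|_I\le Ch^2\{\mathcal N(u_k)+\|Au_0\|\}$.*

(ii) *For $0\le s\le2$,*

$$\|P_k(S_k-S_{kh})F\|_I\le C\{h^2+(h\sqrt k)^{1+s/2}\}\|F\|_{L^2(I,\dot H^s)}.$$

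(iii) *If $M$ is even and $F$ is constant on each $I_{2i-1}\cup I_{2i}$, then $\|P_k(S_k-S_{kh})F\|_I\le Ch^2\|F\|_I$.*

*Proof.* (i) Apply Lemma 4.3 to $e=u_k-u_{kh}$, with zero right-hand side. Since $u_k$ is piecewise linear, (3.6) gives $\sqrt k\,\mathcal E\le Ch\,\mathcal N(u_k)$ and $\|e_0\|\le Ch^2\|Au_0\|$. Now use (4.5) and (4.1).

(ii) Put $\lambda=(h\sqrt k)^{-1}$. Split $F=F^-+F^+$, where $F^-$ is the spectral projection onto the eigenvalues of $A$ not exceeding $\lambda$. By (i), Lemma 4.2(ii), and $h^2k=\lambda^{-2}$,

$$\|P_k(S_k-S_{kh})F^-\|_I\le C\{h^2+\lambda^{-2}\lambda^{1-s/2}\}\|F\|_{L^2(I,\dot H^s)}.$$

By (4.8),

$$\|P_k(S_k-S_{kh})F^+\|_I\le C\lambda^{-1}\lambda^{-s/2}\|F\|_{L^2(I,\dot H^s)}.$$

(iii) Combine (i) with Lemma 4.2(iii). ∎

## 6. Error analysis for the optimal control problem.

We can now state the main result.

**Theorem 6.1.** *Let (3.2) and Assumptions 1 and 2 hold. Let $\bar q$ solve (1.1), and let $\tilde q_{kh}$ be given by (3.9) and (3.10), on any sequence of meshes as in section 3.2.*

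(i) *For $\nu=1$,*

$$|\bar q-\tilde q_{kh}|_I\le C\{k^2+h^2+(h\sqrt k)^{1+s/2}\}.$$

*In particular, the error is $\mathcal O(k^2+h^2)$ if $s\ge2/3$.*

(ii) *For $\nu=2$ and every $s\in[0,2]$,*

$$|\bar q-\tilde q_{kh}|_I\le C\{k^2+h^2\}.$$

The last assertion of (i) follows from $(h\sqrt k)^{4/3}\le\frac23h^2+\frac13k^2$. The remaining assertions are proved in the next two subsections. We denote by $\delta_\nu$ the expression in braces in the respective case, and we use the comparison control

$$q^\flat=P_{\rm ad}(P^\nu\bar w)\in Q_{\rm ad}\cap Q^\nu.$$

### 6.1. Estimates for the error due to time discretization.

The first lemma takes the place of a hypothesis on the active sets. It is an elementary form of the fact that the truncation of a $W^{2,1}$ function has a derivative of bounded variation [16].

**Lemma 6.2.** *The function $\Phi(t)=\int_0^tP_kG(\bar q-q^\flat)$ satisfies $\|\Phi\|_I\le Ck^2$.*

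*Proof.* For almost every $x\in\omega$, the function $y=\bar w(\cdot,x)$ belongs to $H^2(I)$. Consider

$$d_i=\Big|\int_{J_i}\big(P_{\rm ad}(y)-P_{\rm ad}(P^\nu y)\big)\,dt\Big|\le|J_i|^2\max_{\bar J_i}|y'|.$$

If neither $y-q^a(x)$ nor $y-q^b(x)$ takes both signs on $J_i$, then $P_{\rm ad}$ is affine on the range of $y|_{J_i}$, and $d_i=0$.

Fix one of the two bounds. Let $J_{i_1},J_{i_2},\dots$ be the intervals on which $y$ crosses it, in increasing order. Choose interior points $\xi_l\in J_{i_l}$ at which $y$ equals the bound. For $l\ge2$, Rolle's theorem gives a zero of $y'$ in $(\xi_{l-1},\xi_l)$. Hence

$$\max_{\bar J_{i_l}}|y'|\le\int_{\xi_{l-1}}^{\sup J_{i_l}}|y''|\,dt.$$

Almost every time lies in at most two of these integration intervals. Summing over $l$ and over both bounds gives

$$\sum_id_i\le Ck^2\{\|y'\|_{L^\infty(I)}+\|y''\|_{L^1(I)}\}\le Ck^2\|y\|_{H^2(I)}.$$

Taking the $L^2(\omega)$ norm shows that $\|\Phi\|\le Ck^2$ at all endpoints of the $J_i$. Within $J_i$, the function $\Phi$ varies by at most

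$$Ck^{1/2}|\bar w-P^\nu\bar w|_{J_i}\le Ck^{3/2}|\partial_t\bar w|_{J_i}.$$

Squaring, integrating, and summing over $i$ proves the assertion. ∎

**Lemma 6.3.** *For $v\in H^1(I,H)$ with $v(0)=0$,*

$$|(\bar u-u_k(q^\flat),v)_I|\le Ck^2\|\partial_tv\|_I.$$

*Proof.* Put $e=\bar u-u_k(q^\flat)$, $\xi=i_k\bar u-u_k(q^\flat)$, and $W(t)=\int_0^tP_ke$. Applying $P_k$ to the state equation and subtracting (3.4) gives $\partial_t\xi+AP_ke=\partial_t\Phi$. Hence $\xi+AW=\Phi$. Since $\partial_tW=P_k\xi+P_k(\bar u-i_k\bar u)$, we obtain

$$\partial_tW+AP_kW=P_k(\Phi+\bar u-i_k\bar u),\qquad W(0)=0.$$

The function $W$ is piecewise linear. By (4.2), Lemma 6.2, (3.5) in $\dot H^{-1}$, and Proposition 2.1, we have $\max_t\|W(t)\|\le Ck^2$. Finally,

$$(e,v)_I=(W(T),v(T))-(W,\partial_tv)_I+(e-P_ke,v)_I.$$

Since $\|\partial_te\|_I\le C$ by (4.3), the assertion follows from (3.3). ∎

### 6.2. Estimates for the error due to the dynamic meshes.

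**Lemma 6.4.** *It holds that $|P^\nu G^*(\bar z-z_{kh}(q^\flat))|_I\le C\delta_\nu$.*

*Proof.* Let $q\in Q^\nu$ with $|q|_I=1$. Put $F=Gq$, $v_k=S_kF$, $v_{kh}=S_{kh}F$, and $g=\bar u-\hat u$. By (4.3), Corollary 4.4, and Proposition 2.1, the functions $v_k$, $v_{kh}$, $g$, $u_k(q^\flat)$, and $u_{kh}(q^\flat)$ are bounded in $H^1(I,H)$. The definition of $z_{kh}$ gives

$$\begin{aligned}(\bar z-z_{kh}(q^\flat),F)_I={}&\big[(\bar z,F)_I-(g,v_k)_I\big]+(g,v_k-v_{kh})_I\\&+(\bar u-u_k(q^\flat),v_{kh})_I+(u_k(q^\flat)-u_{kh}(q^\flat),v_{kh})_I.\end{aligned}$$

We estimate the four terms in turn.

(i) By (2.1), integration by parts, and (3.4),

$$(g,v_k)_I=(\partial_tv_k,\bar z)_I+(v_k,A\bar z)_I=(F,\bar z)_I+(v_k-P_kv_k,A\bar z)_I.$$

By (3.3) and Proposition 2.1, the first term is $\mathcal O(k^2)$.

(ii) By (3.3), the second term is bounded by $C\|P_k(v_k-v_{kh})\|_I+Ck^2$. This is at most $C\delta_\nu$, by Lemma 5.2(ii) if $\nu=1$ and by Lemma 5.2(iii) if $\nu=2$.

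(iii) The third term is $\mathcal O(k^2)$ by Lemma 6.3.

(iv) The functions $f$ and $\bar w$ are of class $H^1$ in time, and $P_{\rm ad}$ is nonexpansive. The interval means of $f+Gq^\flat$ are therefore bounded in $H$ and have bounded variation, uniformly in $k$. Lemma 4.2(i) gives $\mathcal N(u_k(q^\flat))\le C$. By Lemma 5.2(i) and (3.3), the fourth term is $\mathcal O(h^2+k^2)$.

Taking the supremum over $q$ completes the proof. ∎

*Proof of Theorem 6.1.* Put $d=\bar q_{kh}-q^\flat\in Q^\nu$. Adding the variational inequalities that characterize the projections $\bar q_{kh}$ and $q^\flat$ gives

$$\alpha|d|_I^2\le(\bar z-z_{kh}(\bar q_{kh}),Gd)_I=(\bar z-z_{kh}(q^\flat),Gd)_I-\|S_{kh}Gd\|_I^2.$$

Lemma 6.4 yields $|d|_I\le C\delta_\nu$. Since $z_{kh}(\bar q_{kh})-z_{kh}(q^\flat)=S_{kh}^*S_{kh}Gd$, Lemma 6.4 and Corollary 4.4 then imply $|P^\nu\bar w-w_{kh}|_I\le C\delta_\nu$. By (3.11),

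$$|\bar q-\tilde q_{kh}|_I\le|\bar w-\pi^\nu P^\nu\bar w|_I+|\pi^\nu(P^\nu\bar w-w_{kh})|_I\le C\delta_\nu.\qquad∎$$

## 7. Examples.

In this section, $\Omega=(0,1)$ and $r=p=1$.

### 7.1. Order reduction.

Let $T=\alpha=1$, $q^a=-\infty$, $q^b=\infty$, and $u_0=0$. Put $b(x)=x(1-x)/2$, so that $Ab=1$. For a given operator $G$, we use the data

$$f=(1-t)GG^*b,\qquad \hat u=-b-(1-t). \tag{7.1}$$

By (2.1), the solution is $\bar u=0$, $\bar z=(1-t)b$, and $\bar q=-(1-t)G^*b$.

**Theorem 7.1.** *There are constants $\Lambda\ge1$ and $c>0$ with the following property. Let $h<1$ be a power of $2$, and let the constant time step $k=1/M$ satisfy*

$$\Lambda h^2\le k\le\Lambda^{-1}h^{2/3}. \tag{7.2}$$

*Then there are two meshes with cell sizes in $[h/3,h]$ such that the following hold when they are used alternately.*

(i) *For the solution $u=tb$ of (3.1) with $F=b+t$, we have $\|u-u_{kh}\|_I\ge ch\sqrt k$.*

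(ii) *For $\omega=\Omega$, $G=\mathrm{id}$, the data (7.1), and $\nu=1$, we have $|\bar q-\tilde q_{kh}|_I\ge ch\sqrt k$.*

(iii) *For each $s\in[0,2]$ there is $g_1$, depending on $k$ and $h$, with $\|g_1\|_s\le C$, such that the single control $Gq=qg_1$, the data (7.1), and $\nu=1$ give*

$$|\bar q-\tilde q_{kh}|_I\ge c(h\sqrt k)^{1+s/2}.$$

Assumptions 1 and 2 hold uniformly in these examples. Outside the range (7.2) we have $h\sqrt k\le C(k^2+h^2)$, so the additional term in Theorem 6.1(i) plays no role there.

We first construct the meshes. Let $\theta\in(0,1)$ be a small absolute constant, to be fixed in Lemma 7.2. Choose a power $\ell$ of $2$ with

$$\tfrac14\theta h\sqrt k<\ell^2\le\theta h\sqrt k.$$

By (7.2), taking $\Lambda$ large ensures that $\ell\ge4h$ and makes $k$ and $k/\ell$ as small as we wish.

Put $\eta=h/3$ and $x_j=j\eta$, and call the multiples of $\ell$ *common nodes*. The first mesh has the nodes $x_j$ with $3\mid j$, which include the common nodes. The second has the nodes $x_j$ with $3\nmid j$ together with the common nodes. Let $V^{(1)}$ and $V^{(2)}$ be the corresponding spaces. Finally, put

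$$\chi(x)=\ell^2\sin^4(\pi x/\ell),\qquad\psi=-\chi''.$$

Then $\psi\in\dot H^2$ and $\|\psi\|_s\le C\ell^{-s}$ for $0\le s\le2$.

The next lemma constructs an orbit of period two for the stationary solution $b$ and shows that it oscillates with amplitude $\ell^2$.

**Lemma 7.2.** *If $\theta$ is small enough, there are $b^{(i)}\in V^{(i)}$, $i=1,2$, such that $\bar e=\frac12(b^{(1)}+b^{(2)})-b$ and $v=\frac12(b^{(1)}-b^{(2)})$ satisfy*

$$(b^{(i)}-b^{(3-i)},\varphi)+k(\nabla\bar e,\nabla\varphi)=0\quad\forall\varphi\in V^{(i)},\ i=1,2, \tag{7.3}$$

$$\|\bar e\|+\|v\|\le C\ell^2,\qquad\|\nabla\bar e\|+\|\nabla v\|\le C\ell,\qquad|(v,\psi)|\ge\ell^2/16. \tag{7.4}$$

*Proof.* Let $(b^{(1)},b^{(2)})$ minimize $\|\nabla\bar e\|^2+\frac2k\|v\|^2$ over $V^{(1)}\times V^{(2)}$. The optimality conditions are (7.3). Put $\bar b=\frac12(b^{(1)}+b^{(2)})$, and let $b_\eta$ be the piecewise linear interpolant of $b$ on the grid $\{x_j\}$. By orthogonality,

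$$\|\nabla\bar e\|^2=\|\nabla(\bar b-b_\eta)\|^2+\|\nabla(b_\eta-b)\|^2.$$

For functions that are piecewise linear on this grid, write

$$D_jw=\eta^{-2}\big(2w(x_j)-w(x_{j-1})-w(x_{j+1})\big).$$

Then $D_jb_\eta=1$. Put $\varsigma_j=1$ if $3\mid j$ and $\varsigma_j=-1$ otherwise. A node that is not common belongs to only one mesh. At such a node,

$$D_jv=\varsigma_jD_j\bar b. \tag{7.5}$$

(i) Let $v^0$ be piecewise linear on $\{x_j\}$, vanish at the common nodes, and satisfy $D_jv^0=\varsigma_j$ at all other nodes. The discrete maximum principle gives $|v^0|\le\ell^2/8$. Moreover, $b_\eta+v^0\in V^{(1)}$ and $b_\eta-v^0\in V^{(2)}$. Comparison with this pair yields

$$\|\nabla(\bar b-b_\eta)\|^2+\frac2k\|v\|^2\le\frac{\ell^4}{32k}\le\frac{\theta^2h^2}{32}.$$

Hence $\|v\|\le\ell^2/8$, $\|\nabla\bar e\|\le Ch$, and

$$\eta\sum_j|D_j\bar b-1|^2\le4\eta^{-2}\|\nabla(\bar b-b_\eta)\|^2\le C\theta^2. \tag{7.6}$$

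(ii) Adding the two equations (7.3) gives $(\nabla\bar e,\nabla\varphi)=0$ for $\varphi\in V^{(1)}\cap V^{(2)}$. Thus $\bar e$ vanishes at the common nodes, and $\|\bar e\|\le\ell\|\nabla\bar e\|\le C\ell^2$.

Let $v_\ell$ interpolate $v$ at the common nodes, and put $\tilde v=v-v_\ell$. By (7.5) and (7.6),

$$\|\nabla\tilde v\|^2=\eta\sum_j\varsigma_j(D_j\bar b)\,\tilde v(x_j)\le C\|\tilde v\|\le C\ell\|\nabla\tilde v\|.$$

So $\|\nabla\tilde v\|\le C\ell$ and $\|v_\ell\|\le\|v\|+\|\tilde v\|\le C\ell^2$. An inverse estimate gives $\|\nabla v_\ell\|\le C\ell$, and therefore $\|\nabla v\|\le C\ell$.

(iii) Since $\chi$ vanishes at the common nodes, (7.5) and (7.6) give

$$(v,\psi)=\eta\sum_j\varsigma_j(D_j\bar b)\chi(x_j)=\eta\sum_j\varsigma_j\chi(x_j)+\mathcal O(\theta\ell^2).$$

The trapezoidal rules with spacings $\eta$ and $3\eta$ both integrate $\chi$ exactly, and $\int_0^1\chi=\frac38\ell^2$. Hence

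$$\eta\sum_j\varsigma_j\chi(x_j)=\Big(\frac23-1\Big)\frac38\ell^2=-\frac{\ell^2}8.$$

It remains to choose $\theta$ small. ∎

We next transfer this oscillation to an initial value problem. Write $|||w|||^2=\|w\|^2+\frac k2\|\nabla w\|^2$ and

$$L_m(w;\varphi)=(w_m-w_{m-1},\varphi)+\tfrac k2(\nabla(w_m+w_{m-1}),\nabla\varphi).$$

Expanding the squares gives

$$2L_m(w;w_m)=|||w_m|||^2-|||w_{m-1}|||^2+\|w_m-w_{m-1}\|^2+\tfrac k2\|\nabla(w_m+w_{m-1})\|^2. \tag{7.7}$$

**Lemma 7.3.** *Let $i_0,i_1,\dots$ alternate between $1$ and $2$, and let $\zeta_m=\zeta_0+mk$ with $0\le\zeta_0\le k$. Suppose that $Y_m\in V^{(i_m)}$ and that $E_m=Y_m-\zeta_mb$ satisfies $|||E_0|||\le C_0k^2$ and*

$$L_m(E;\varphi)=0\quad\forall\varphi\in V^{(i_m)},\quad m=1,\dots,M-1.$$

*If $\Lambda$ is large enough, depending only on $C_0$, then*

$$k\sum_{m=1}^{M-1}|(E_m-E_{m-1},\psi)|^2\ge c\ell^4.$$

*Proof.* Put $w_m=Y_m-\zeta_mb^{(i_m)}\in V^{(i_m)}$ and $\bar\zeta_m=\zeta_m-k/2$. Then $E_m=\zeta_m(\bar e\pm v)+w_m$, with the upper sign for $i_m=1$. When this is inserted into $L_m$, the terms proportional to $\bar\zeta_m$ cancel by (7.3). What remains is

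$$L_m(w;\varphi)=-k(\bar e,\varphi)\mp\tfrac{k^2}2(\nabla v,\nabla\varphi)\quad\forall\varphi\in V^{(i_m)}.$$

Put $\beta=\ell^2+\sqrt k\,\ell$. By (7.4) and $k\le\ell$, we have $|L_m(w;\varphi)|\le Ck\beta|||\varphi|||$ and $|||w_0|||\le C\beta$. Summing (7.7) and using Young's inequality gives

$$\max_m|||w_m|||^2+\sum_m\|w_m-w_{m-1}\|^2\le C\beta^2.$$

Now

$$E_m-E_{m-1}=\pm2\bar\zeta_mv+k\bar e+(w_m-w_{m-1}),$$

and $k\sum_m\bar\zeta_m^2\ge c$. By (7.4),

$$\Big(k\sum_m|(E_m-E_{m-1},\psi)|^2\Big)^{1/2}\ge c\ell^2-C\Big(\sqrt k+\frac k\ell\Big)\ell^2.$$

The last term is absorbed for large $\Lambda$. ∎

*Proof of Theorem 7.1.* (i) Apply Lemma 7.3 with $\zeta_0=0$ and $Y_m=u_{kh}(t_m)$. The error is piecewise linear with nodal values $E_m$. Hence

$$\|u-u_{kh}\|_I^2\ge\frac k{12}\sum_m\|E_m-E_{m-1}\|^2\ge c\ell^4.$$

(ii) and (iii). Let $y=S_{kh}^*(-\hat u)$, with value $y_m\in V_m$ on $I_m$. Testing with the temporal hat functions gives, for $m<M$ and $\varphi\in V_m$,

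$$(y_m-y_{m+1},\varphi)+\tfrac k2(\nabla(y_m+y_{m+1}),\nabla\varphi)=k(b,\varphi)+k(1-t_m)(1,\varphi).$$

Put $Y_m=y_{M-m}$ and $\zeta_0=k/2$. The errors $E_m=Y_m-\zeta_mb$ are then the values of $y-P_k\bar z$ in reverse order, and they satisfy the recursion of Lemma 7.3.

The hat function at $t_M$ gives

$$(E_0,\varphi)+\tfrac k2(\nabla E_0,\nabla\varphi)=-\tfrac{k^2}{12}(1,\varphi)\quad\forall\varphi\in V_M.$$

Consequently,

$$|||E_0|||\le\frac{k^2}{12}+\frac k2\inf_{\varphi\in V_M}|||b-\varphi|||\le Ck^2+Ck(h^2+\sqrt k\,h)\le Ck^2.$$

Lemma 7.3 and the triangle inequality now show that

$$\|(y-P_k\bar z,\psi)\|_{L^2(I)}\ge c\ell^2.$$

Take $G=\mathrm{id}$ and $s=0$ in case (ii), and $g_1=\ell^s\psi$ in case (iii). In both cases,

$$|G^*(y-P_k\bar z)|_I\ge c\ell^{2+s}.$$

Put $d=\bar q_{kh}-P_k\bar q$. Since $f=-G\bar q$, the discrete state is $S_{kh}Gd$. The optimality conditions give

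$$(\mathrm{id}+G^*S_{kh}^*S_{kh}G)d=-G^*(y-P_k\bar z).$$

The operator on the left is uniformly bounded by Corollary 4.4. Hence $|d|_I\ge c\ell^{2+s}$. Since $\bar q$ is affine in time, $\tilde q_{kh}-\bar q=\pi^1d$. The assertions follow from (3.11) and $\ell^2>\theta h\sqrt k/4$. ∎

### 7.2. Instability.

For constant time steps, (7.7) shows that the homogeneous scheme is stable on every sequence of meshes. This fails for variable steps, even under (3.2).

**Theorem 7.4.** *There are $T,c,C>0$, quasi-uniform meshes with $h\to0$, time grids with $ch^2\le k_m\le Ch^2$, and initial values $0\ne u_0\in V_0$ such that the solution of (3.8) with $F=0$ satisfies*

$$\|u_{kh}(T)\|\ge e^{c/h^2}\|u_0\|.$$

*Proof.* For $0<a<1/4$ and $i=1,2$, let $W_i$ be the linear finite element space with interior nodes $\frac12$ and $\frac12\pm ia$. With $y=|x-\frac12|$, its subspace of functions symmetric about $\frac12$ is spanned by

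$$\varphi_0=\tfrac12-y\quad\text{and}\quad\varphi_i=(ia-y)_+.$$

The scheme preserves this symmetry.

Starting in $W_2$, take a step of length $\kappa_1$ into $W_1$ and then a step of length $\kappa_2$ into $W_2$. As $\kappa_1\to0$ and $\kappa_2\to\infty$, the resulting map tends to $-RP$. Here $P$ is the $L^2$ projection onto $W_1$, and $R$ is the Ritz projection onto $W_2$, which is nodal interpolation.

We have

$$(\varphi_1,\varphi_1)=\tfrac23a^3,\qquad(\varphi_2,\varphi_1)=\tfrac53a^3,\qquad(\varphi_0,\varphi_i)=\mathcal O(a^2)\quad(i=1,2).$$

Hence $P\varphi_2=c_0\varphi_0+c_1\varphi_1$ with $c_1=\frac52+\mathcal O(a)$. Moreover, $R\varphi_1=\frac12\varphi_2$ and $R\varphi_0=P\varphi_0=\varphi_0$. On the symmetric subspace, $-RP$ therefore has the eigenvalues $-1$ and $-\frac54+\mathcal O(a)$. By continuity, we can fix $a,\kappa_1,\kappa_2$ so that the two-step map has a real eigenvalue $\mu$ with $|\mu|>1$.

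Now place $N$ copies of each mesh, scaled by $1/N$, next to one another. Extend the scaled eigenfunction by odd reflection, and use the steps $\kappa_1/N^2$ and $\kappa_2/N^2$ alternately. Inside each copy, the discrete equations hold by scaling. At the junctions they hold because the solution is odd and the nodal test function is even. Thus every pair of steps multiplies the solution by $\mu$. After $N^2$ pairs we reach $T=\kappa_1+\kappa_2$, with amplification $|\mu|^{N^2}$. Since $h$ is a fixed multiple of $1/N$, the proof is complete. ∎

*Remark 7.5.* Both examples use nonnested meshes, of the kind produced by remeshing. The upper bounds of Theorems 5.1 and 6.1 also apply to meshes obtained by refinement and coarsening within one hierarchy. We do not know whether the order reduction can occur in that smaller class.
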